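# Exact pointwise risk in nonparametric empirical Bayes estimation of the Wishart matrix parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent $k\times k$ Wishart matrices with $r>k-1$ degrees of freedom, whose parameters $\Sigma$ are drawn from an unknown prior. The Bayes estimator of $\Sigma$ is to be estimated at a given point, with $k$ and $r$ fixed. The prior is arbitrary if $r>(k+3)/2$. Otherwise $\det\Sigma$ must have a finite moment of order greater than $(k+3)/2-r$.

We construct an empirical Bayes (EB) estimator whose mean square error is asymptotic to an explicit constant times $(\log n)^K/n$, where $K=k(k+1)/2$. Both the rate and the constant are locally minimax. For $k\ge2$, bounded smooth scale-free functions of the Bayes estimator, such as its correlation matrix, are estimated at the faster rate $(\log n)^{K-1}/n$. Their exact local minimax constant is an integral of the marginal density along rank-one rays.

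## 1 Introduction

Let $\mathcal A$ be the cone of symmetric positive definite $k\times k$ matrices, of dimension $K=k(k+1)/2$. For real $r>k-1$, the Wishart density with parameter $\Sigma\in\mathcal A$ is

$$q(x\mid\Sigma)=\frac{\det(x)^{(r-k-1)/2}\exp\{-\operatorname{tr}(x\Sigma^{-1})/2\}}{\Gamma_k(r/2)\det(2\Sigma)^{r/2}},\qquad x\in\mathcal A,\tag{1.1}$$

with respect to $dx=\prod_{i\le j}dx_{ij}$. Here $\Gamma_k$ is the multivariate gamma function. We write $\|\cdot\|$ for the Frobenius norm and $I$ for the identity matrix.

In the EB problem, unobserved matrices $\Sigma_1,\Sigma_2,\dots$ are drawn independently from an unknown prior $G$, and the observation $X_i$ has density $q(\cdot\mid\Sigma_i)$. Put

$$p(x)=\int q(x\mid\Sigma)\,dG,\qquad F(x)=\int\Sigma\,q(x\mid\Sigma)\,dG .$$

Given $X_{n+1}=Y$, the Bayes estimator of $\Sigma_{n+1}$ is $S(Y)=F(Y)/p(Y)$. An EB estimator $S_n(Y)$ approximates it from $X_1,\dots,X_n$, and its excess posterior risk is

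$$\Delta_n(Y)=\mathbf E\|S_n(Y)-S(Y)\|^2 .\tag{1.2}$$

Pensky (1995) studied this problem for $r>k$ and priors that have a density and make $(\operatorname{tr}\Sigma)^2$ and $\det\Sigma$ integrable. For each $\varepsilon>0$, her construction gives an estimator with $\Delta_n(Y)\le C(Y)n^{-1+\varepsilon}$. She gave no lower bound and left the study of $C(Y)$ open. We know of no later improvement for $k\ge2$.

For scalar parameters, Benhaddou and Pensky (2013) obtained lower bounds and adaptive wavelet estimators, and Kwon and Zhao (2023) treated variances. Zhang (1997) used a Fourier cutoff for normal means. Logarithmic factors in the integrated regret were studied by Polyanskiy and Wu (2021) for normal and Poisson models, and by Chen and Wu (2026) for the normal model.

The closest work in method is that of Haff, Kim, Koo and Richards (2011). They treated Wishart mixtures as convolutions on $\mathcal A$ and estimated the mixing density by a spectral cutoff, at logarithmic rates. Asta (2021) considered density estimation on noncompact symmetric spaces, and Jaffe, Santoro and Sen (2026) considered EB denoising on compact manifolds. Our route to exact constants, a sharp cutoff matched by the van Trees inequality, follows work on analytic densities on the line (Golubev and Levit, 1996; Belitser, 1998).

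Throughout, we fix $\theta\ge0$ with $\theta>(k+3)/2-r$ and assume

$$\int\det(\Sigma)^\theta\,dG<\infty .\tag{1.3}$$

If $r>(k+3)/2$, the choice $\theta=0$ admits every prior. If $r>k$, one can take $\theta=1$, so (1.3) is weaker than Pensky's assumptions. Under (1.3) we obtain

$$\Delta_n(Y)\sim\frac{\kappa_k}{\pi^K}\,\frac{\|S(Y)\|^2}{p(Y)\det(Y)^{(k+1)/2}}\,\frac{(\log n)^K}{n},\tag{1.4}$$

with $\kappa_k$ given by (2.4). No estimator improves on this uniformly over a neighbourhood of the prior.

To first order, the error in (1.4) is a random multiple of $S(Y)$, so it affects only the scale of that matrix. For $k\ge2$ its shape can be estimated with one logarithm fewer. The optimal constant for the shape is nonlocal: it involves $p$ on all rays $Y+\tau yy^\top$, $\tau>0$, $y\in\mathbb R^k$. All these results concern the pointwise risk with $k$ and $r$ fixed.

Section 2 deals with the numerator and denominator of $S(Y)$. Section 3 gives the EB estimator, its two exact risks and the matching lower bounds. Section 4 comments on computation, and the proofs are in Section 5.

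## 2 Estimation of the numerator and the denominator

The measure $d_*x=\det(x)^{-(k+1)/2}dx$ is invariant under $x\mapsto gxg^\top$ for invertible $g$, and under $x\mapsto x^{-1}$. We therefore work with

$$f(x)=\det(x)^{(k+1)/2}p(x),\qquad N(x)=\det(x)^{(k+1)/2}F(x),$$

so that $S=N/f$. If $\theta=0$, put $s=0$. Otherwise take $s\in(0,\theta/2)$ close to $\theta/2$. In both cases we can arrange that

$$\beta=s+r/2-(k+3)/4>0 .$$

Write $\sigma=2\Sigma$ and $W(x)=\det(x)^{r/2+s}e^{-\operatorname{tr}x}/\Gamma_k(r/2)$. Then

$$f(x)=\det(x)^{-s}\int W(x\sigma^{-1})\det(\sigma)^s\,dG,\qquad N(I)=\frac12\int\sigma W(\sigma^{-1})\det(\sigma)^s\,dG.\tag{2.1}$$

Following Pensky, we look for kernels whose conditional expectations approximate the integrands. We obtain them from Fourier analysis on $\mathcal A$.

For $u\in O(k)$, let $u^\top xu=tt^\top$ be the Cholesky decomposition, with $t$ lower triangular. For $\lambda\in\mathbb R^k$ put

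$$e_{\lambda,u}(x)=\prod_{j=1}^k t_{jj}^{\,j-(k+1)/2+2\mathrm i\lambda_j},\qquad \Pi(\lambda)=\prod_{j<l}|\lambda_j-\lambda_l|,$$

$$d\mu(\lambda)=c_k\,\Pi(\lambda)\prod_{j<l}\tanh(\pi|\lambda_j-\lambda_l|)\,d\lambda,\qquad c_k^{-1}=2^kk!\,\pi^{K/2}\prod_{j=1}^k\Gamma(j/2).$$

Let $M(\lambda)$ be the diagonal matrix with entries

$$M_j(\lambda)=\frac1{\beta+\mathrm i\lambda_j}\prod_{l<j}\Big(1+\frac1{2(\beta+\mathrm i\lambda_l)}\Big).\tag{2.2}$$

Let $|\lambda|_1=\sum_j|\lambda_j|$ and $\Lambda_T=\{|\lambda|_1\le T\}$, $T\ge1$. Write $du$ and $dv$ for the uniform probability measures on $O(k)$ and on the unit sphere of $\mathbb R^k$. Our kernels are

$$\varphi_T(x)=\int_{\Lambda_T}\!\int e_{\lambda,u}(x)\,du\,d\mu,\qquad \Phi_T(x)=\int_{\Lambda_T}\!\int uM(\lambda)u^\top e_{\lambda,u}(x)\,du\,d\mu .\tag{2.3}$$

They are real, because $\lambda\mapsto-\lambda$ conjugates the integrands. Their sizes are governed by the constants

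$$\kappa_k=c_k\int_{\Lambda_1}\Pi(\lambda)\,d\lambda,\qquad \kappa_k'=2\pi k\,c_k\int_{\eta\in\mathbb R^{k-1},\,|\eta|_1\le1}\Pi(0,\eta)\,d\eta .\tag{2.4}$$

**Lemma 1.** *There is a constant $C$ such that, for all $\sigma\in\mathcal A$ and $T\ge1$,*

$$\Big|\int\varphi_T(x)W(x\sigma^{-1})\,d_*x-W(\sigma^{-1})\Big|+\Big\|\int\Phi_T(x)W(x\sigma^{-1})\,d_*x-\sigma W(\sigma^{-1})\Big\|\le CT^Ce^{-\pi T/2}.$$

**Lemma 2.** *We have $\sup_x(|\varphi_T|+\|\Phi_T\|)\le CT^K$ and $\int\|\Phi_T\|^2d_*x\le CT^{K-1}$. For bounded continuous $h$, as $T\to\infty$,*

$$T^{-K}\int h\,\varphi_T^2\,d_*x\to\kappa_kh(I).$$

The scalar kernel thus concentrates at one point. The matrix kernel spreads along rays.

**Lemma 3.** *Let $k\ge2$. For bounded continuous $h$ and a symmetric matrix $B$,*

$$T^{1-K}\int h\,[\operatorname{tr}(B\Phi_T)]^2\,d_*x\to\kappa_k'\int\!\!\int_0^\infty(v^\top Bv)^2\,h\big(\exp(tvv^\top)\big)\,e^{-2\beta t}\,dt\,dv .$$

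Put $Z_i=Y^{-1/2}X_iY^{-1/2}$ and $T=\pi^{-1}\log n+\sqrt{\log n}$, and define

$$f_n(Y)=\frac1n\sum_{i=1}^n\det(Z_i)^s\varphi_T(Z_i),\qquad N_n(Y)=\frac1{2n}\sum_{i=1}^n\det(Z_i)^s\,Y^{1/2}\Phi_T(Z_i)Y^{1/2}.\tag{2.5}$$

The $Z_i$ follow the same model, with parameters $Y^{-1/2}\Sigma_iY^{-1/2}$. It therefore suffices to describe the errors at $Y=I$.

**Theorem 1.** *Let $Y=I$ and $L<\infty$. Uniformly over priors with $\int\det(\Sigma)^\theta dG\le L$, both estimators have bias $o(n^{-1/2})$, and*

$$n\,\mathbf E(f_n-f)^2=(\kappa_kf(I)+o(1))\,T^K,\qquad n\,\mathbf E\|N_n-N\|^2=O(T^{K-1}).$$

*If $k\ge2$, then for each symmetric $B$, with the same uniformity,*

$$\frac{n}{T^{K-1}}\mathbf E[\operatorname{tr}B(N_n-N)]^2=\frac{\kappa_k'}4\int\!\!\int_0^\infty(v^\top Bv)^2f(I+\tau vv^\top)(1+\tau)^{\frac{k+1}2-r}\,d\tau\,dv+o(1).$$

## 3 EB estimation of $\Sigma$ and its optimality

Our EB estimator is

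$$S_n(Y)=\frac{N_n(Y)}{\max\{f_n(Y),\,1/\log n\}} .\tag{3.1}$$

Let $\mathcal G_L$ be the set of pairs $(G,Y)$ with $f(Y)\ge1/L$ and $\int\det(\Sigma Y^{-1})^\theta dG\le L$. If $G$ satisfies (1.3) and $Y\in\mathcal A$, then $(G,Y)\in\mathcal G_L$ for some $L$.

**Theorem 2.** *Uniformly over $\mathcal G_L$,*

$$\Delta_n(Y)=(1+o(1))\,V(G,Y)\,\frac{(\log n)^K}n,\qquad V(G,Y)=\frac{\kappa_k\|S(Y)\|^2}{\pi^Kf(Y)} .\tag{3.2}$$

*For fixed $(G,Y)\in\mathcal G_L$, the matrix $\sqrt{n/(\log n)^K}\,(S_n(Y)-S(Y))$ converges in law to $\zeta S(Y)$, where $\zeta$ is a centred normal scalar with variance $\kappa_k/(\pi^Kf(Y))$.*

Call $\Psi:\mathcal A\to\mathbb R^\ell$ a *shape function* if it is bounded, continuously differentiable, and satisfies $\Psi(cS)=\Psi(S)$ for $c>0$. Examples are $S/\operatorname{tr}S$ and the correlation matrix of $S$. We estimate the shape $\Psi(S(Y))$ of the Bayes estimator by $\Psi_n=\Psi(S_n(Y))$, with $\Psi_n=\Psi(Y)$ if $S_n(Y)\notin\mathcal A$.

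Let $\Psi'(S)[B]$ denote the derivative in direction $B$. With $y=Y^{1/2}v$, put

$$V_\Psi(G,Y)=\frac{\kappa_k'}{4\pi^{K-1}f(Y)^2}\int\!\!\int_0^\infty\big|\Psi'(S(Y))[yy^\top]\big|^2f(Y+\tau yy^\top)(1+\tau)^{\frac{k+1}2-r}\,d\tau\,dv .\tag{3.3}$$

This is finite under (1.3), and it is positive unless $\Psi'(S(Y))=0$.

**Theorem 3.** *Let $k\ge2$, and fix $Y$ and a shape function $\Psi$. Uniformly over $G$ with $(G,Y)\in\mathcal G_L$,*

$$\mathbf E|\Psi_n-\Psi(S(Y))|^2=(V_\Psi(G,Y)+o(1))\,\frac{(\log n)^{K-1}}n .$$

We now show that both constants are optimal. For a set $\mathcal U$ of priors, define the normalized minimax risks

$$R_n(\mathcal U)=\frac n{(\log n)^K}\inf_{\widehat S}\sup_{G\in\mathcal U}\mathbf E\|\widehat S-S(Y)\|^2,\qquad R_n^\Psi(\mathcal U)=\frac n{(\log n)^{K-1}}\inf_{\widehat\Psi}\sup_{G\in\mathcal U}\mathbf E|\widehat\Psi-\Psi(S(Y))|^2,$$

where the infima are over all estimators.

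**Theorem 4.** *Fix $Y$. Let $G_0$ satisfy (1.3) and, for some $a,c>0$,*

$$G_0(d\Sigma)\ge c\,(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1})^{-a}\,d\Sigma .\tag{3.4}$$

*For $\delta\in(0,1)$ let $\mathcal U=\{G:(1-\delta)G_0\le G\le(1+\delta)G_0\}$. Then $\liminf_nR_n(\mathcal U)\ge V(G_0,Y)$. If $k\ge2$ and $\Psi$ is a shape function, then also $\liminf_nR_n^\Psi(\mathcal U)\ge V_\Psi(G_0,Y)$.*

If $G_0$ satisfies Pensky's assumptions, so does every member of $\mathcal U$. The lower bounds therefore hold within her class. Condition (3.4) can be dropped if the neighbourhoods are taken in weighted total variation.

**Corollary.** *Fix $Y$ and any $G_0$ satisfying (1.3). Let $\mathcal U_\delta=\{G:\int(1+\det(\Sigma)^\theta)\,d|G-G_0|\le\delta\}$. Then*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}R_n(\mathcal U_\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}R_n(\mathcal U_\delta)=V(G_0,Y).$$

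*For $k\ge2$ and a shape function $\Psi$, the same holds with $R_n^\Psi$ and $V_\Psi$.*

The single estimator (3.1) thus attains both local minimax constants. We make no claim of optimality for narrower models, such as priors with a known compact support.

## 4 Computational aspects

The estimator requires no estimate of $G$ and no linear system. For $u\in O(k)$,

$$\varphi_T(uxu^\top)=\varphi_T(x),\qquad \Phi_T(uxu^\top)=u\Phi_T(x)u^\top,\tag{4.1}$$

so the kernels need to be tabulated only on diagonal matrices.

For $k=1$ we have $\kappa_1=1/\pi$ and $\varphi_T(x)=\sin(T\log x)/(\pi\log x)$. The kernel $\Phi_T$ tends in $L^2$ to $x^{-\beta}1\{x>1\}$. This is the familiar representation of the numerator as a tail integral of the marginal distribution; compare Kwon and Zhao (2023).

For $k=2$ we have $\kappa_2=1/(8\pi^2)$ and $\kappa_2'=1/(2\pi)$. If $x$ has eigenvalues $e^{y\pm w}$, then

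$$\varphi_T(x)=\frac{\sin Ty}{4\pi^2y}\int_0^TP_{-1/2+\mathrm i\tau}(\cosh w)\,\tau\tanh(\pi\tau)\,d\tau,$$

where $P$ is the Legendre function. Since $\pi T/\log n$ tends to one slowly, the limiting constants need not describe moderate samples accurately.

## 5 Proofs

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(d_*x)$, and $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$. The invariant distance from $x$ to $I$ is $d(x)=\|\log x\|$. A function on $\mathbb R^k$ is *symmetric* if it is invariant under permutations of the coordinates.

We use the following standard facts; see Terras (1988), Gangolli and Varadarajan (1988) and Helgason (2008). The normalization of $\mu$ is that of Haff et al. (2011, (3.5)–(3.9)), simplified by $|\Gamma(\frac12+\mathrm i\tau)/\Gamma(\mathrm i\tau)|^2=\tau\tanh\pi\tau$.

**(F1)** The Helgason–Fourier transform $\hat h(\lambda,u)=\int h\,\overline{e_{\lambda,u}}\,d_*x$ extends to an isometry from $L^2(d_*x)$ into $L^2(du\,d\mu)$. If also $\int\sup_u|\hat h|\,d\mu<\infty$, then $h=\iint\hat h\,e_{\lambda,u}\,du\,d\mu$. Moreover $\int|e_{\lambda,u}(x)|\,du\le1$.

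**(F2)** Multiplication of $\hat h$ by a bounded symmetric function $m(\lambda)$ defines an operator $m(D)$ on $L^2$, of norm at most $\sup|m|$. If $m$ is a Schwartz function, this operator has kernel $m^\vee(y^{-1/2}xy^{-1/2})$, where $m^\vee=\iint m\,e_{\lambda,u}\,du\,d\mu$ has transform $m$.

**(F3)** (Paley–Wiener.) If $m(\lambda)=\int\phi(t)e^{-\mathrm i\lambda\cdot t}dt$ with $\phi$ smooth, symmetric and supported in $\{|t|\le R\}$, then $m^\vee$ is supported in $\{d\le R\}$.

**(F4)** The Laplacian $-\operatorname{tr}((x\,\partial/\partial x)^2)$ multiplies $\hat h$ by $|\lambda|^2$ plus a constant. Its Sobolev spaces $H^\alpha$ therefore have norms $\|\langle D\rangle^\alpha h\|_2$. Multiplication by a function in $C_c^\infty(\mathcal A)$ is bounded on $H^\alpha$. For distributions with compact support in $\mathcal A$, membership in $H^\alpha$ is equivalent to membership in the Euclidean Sobolev space of order $\alpha$.

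**Proof of Lemma 1.** Put $\alpha_j=\beta+1+\mathrm i\lambda_j$ and

$$\gamma(\lambda)=\frac{\pi^{k(k-1)/4}}{\Gamma_k(r/2)}\prod_j\Gamma(\alpha_j).$$

In Cholesky coordinates $d_*x=2^k\prod_jt_{jj}^{-j}\,dt$, which gives $\int e_{\lambda,I}W\,d_*x=\gamma(\lambda)$. Also $e_{\lambda,I}(txt^\top)=e_{\lambda,I}(tt^\top)e_{\lambda,I}(x)$ for a Cholesky factor $t$. By invariance,

$$\int e_{\lambda,u}(x)W(x\sigma^{-1})\,d_*x=\gamma(\lambda)e_{\lambda,u}(\sigma).\tag{5.1}$$

The functions $W(\sigma^{-1})$ and $\sigma W(\sigma^{-1})$ are bounded and square integrable, because $\|\sigma\|\le C(\operatorname{tr}\sigma^{-1})^{k-1}\det\sigma$ and $\beta>0$. We claim that their transforms are

$$\gamma(\lambda)\qquad\text{and}\qquad\gamma(\lambda)\,uM(\lambda)u^\top .\tag{5.2}$$

It suffices to take $u=I$. Use Bartlett's decomposition $\sigma^{-1}=\tau^\top\tau$, with $\tau$ lower triangular. Then

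$$W(\sigma^{-1})\overline{e_{\lambda,I}(\sigma)}\,d_*\sigma=\frac{2^k}{\Gamma_k(r/2)}\prod_j\tau_{jj}^{2\alpha_j-1}e^{-\|\tau\|^2}d\tau ,$$

and the total mass is $\gamma(\lambda)$.

Suppose first that the $\alpha_j$ are real and exceed 1. After normalization the entries of $\tau$ are independent, with $\tau_{jj}^2\sim\mathrm{Gamma}(\alpha_j)$ and $\tau_{jl}$ centred normal of variance $1/2$ for $l<j$. The rows $t_j$ of $\tau^{-1}$ satisfy $\sigma_{jl}=t_j\cdot t_l$ and

$$t_j=\tau_{jj}^{-1}\Big(\mathbf e_j-\sum_{l<j}\tau_{jl}t_l\Big),$$

where $\mathbf e_j$ is the $j$-th basis vector. For $l<j$, the row $t_l$ is orthogonal to $\mathbf e_j$ and independent of row $j$ of $\tau$. Hence $\mathbf E\sigma$ is diagonal, and

$$\mathbf E\sigma_{jj}=\frac1{\alpha_j-1}\Big(1+\frac12\sum_{l<j}\mathbf E\sigma_{ll}\Big).$$

The solution of this recursion is (2.2). The integrals converge absolutely for $\operatorname{Re}\alpha_j>1$, so analytic continuation proves (5.2).

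By (5.1), the two integrals in the lemma are the inversion integrals of (5.2), restricted to $\Lambda_T$. Since $M$ is bounded, (F1) bounds the errors by $C\int_{\Lambda_T^c}|\gamma|\,d\mu$. Stirling's formula gives $|\gamma(\lambda)|\le C\langle\lambda\rangle^Ce^{-\pi|\lambda|_1/2}$, and the lemma follows. ∎

**Proof of Lemma 2.** Apply the operator $(1_{\Lambda_T}/\gamma)(D)$ to the two functions with transforms (5.2). This shows that $\varphi_T$ and $\Phi_T$ lie in $L^2$, with transforms $1_{\Lambda_T}$ and $1_{\Lambda_T}uMu^\top$. The function $\Pi$ is homogeneous of degree $K-k$, and $|M_j|\le C/\langle\lambda_j\rangle$. Therefore

$$\|\varphi_T\|_2^2=\mu(\Lambda_T)\sim\kappa_kT^K,\qquad\|\Phi_T\|_2^2\le CT^{K-1}.$$

The supremum bound follows from (F1). Summing over dyadic shells shows that $\Phi_T$ has a limit $\Phi$ in $H^{-2K}$, with

$$\|\Phi-\Phi_T\|_{H^{-2K}}\le CT^{(K-1)/2-2K}.\tag{5.3}$$

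For a symmetric Schwartz function $m$, put $m_T=m(\cdot/T)$ and

$$\operatorname{err}(m)^2=\int_{\mathbb R^k}|m-1_{\Lambda_1}|^2\Pi\,d\lambda+\int_{\mathbb R^{k-1}}\big(|m-1_{\Lambda_1}|^2\Pi\big)(0,\eta)\,d\eta .$$

For $k=1$ the last integral means the value at zero. With $C$ independent of $m$,

$$\limsup_{T\to\infty}\Big(T^{-K/2}\|m_T^\vee-\varphi_T\|_2+T^{(1-K)/2}\|m_T(D)\Phi-\Phi_T\|_2\Big)\le C\operatorname{err}(m).\tag{5.4}$$

For the first norm, use (F1) and rescale $\lambda$ by $T$. For the part of the second norm that contains $M_j$, rescale all coordinates except $\lambda_j$ and use dominated convergence.

Call $m$ *local* if it has the form in (F3) for some $R$. Local functions are dense among symmetric Schwartz functions, so $\operatorname{err}(m)$ can be made arbitrarily small with $m$ local. For such $m$, the kernel $m_T^\vee$ is supported in $\{d\le R/T\}$. By (5.4), the mass of $T^{-K}\varphi_T^2\,d_*x$ outside any neighbourhood of $I$ tends to zero. This proves the lemma. ∎

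We record one more consequence. For every symmetric Schwartz function $m$ and every $\chi\in C_c(\mathcal A)$,

$$\|\chi\,m_T(D)-m_T(D)\,\chi\|_{L^2\to L^2}\to0 .\tag{5.5}$$

Indeed, if $m$ is local, then $\|m_T^\vee\|_2=O(T^{K/2})$ and the support of $m_T^\vee$ has volume $O(T^{-K})$. Its $L^1$ norm is therefore bounded. Schur's test and the uniform continuity of $\chi$ give (5.5). The general case follows by uniform approximation of $m$.

**Proof of Lemma 3.**

*Step 1: the Laplace transform of $\Phi$.* Put $b=r/2+s$. If $\phi$ is a Schwartz function on the space of symmetric matrices, then $\det(x)^b\phi(x)\in L^2(d_*x)$, since $2b>(k-1)/2$. The Laplacian maps such a function to another of the same form. Hence $\phi\mapsto\det(x)^b\phi$ is continuous into $H^{2K}$.

It follows that $\phi\mapsto\langle\Phi,\det(x)^b\phi\rangle$ is a tempered distribution supported in the closure of $\mathcal A$. Letting $T\to\infty$ in Lemma 1 shows that its Laplace transform at $\Theta\in\mathcal A$ is $\Theta^{-1}e^{-\operatorname{tr}\Theta}$. On the other hand,

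$$\Theta^{-1}=\pi^{-k}\operatorname{adj}(\Theta)\int_{\mathbb R^{k\times2}}e^{-\operatorname{tr}(\Theta yy^\top)}dy .$$

The adjugate is a polynomial in $\Theta$. So $\Theta^{-1}$ is the Laplace transform of a tempered distribution $U$ supported in the closed cone, namely a derivative of a Riesz measure (see Faraut and Korányi, 1994). By uniqueness of Laplace transforms,

$$\det(x)^{b-(k+1)/2}\,\Phi(x)=U(z)\quad\text{on }\mathcal A,\qquad z=x-I.\tag{5.6}$$

In particular, $\Phi$ is supported in $\{x\ge I\}$.

*Step 2: a cancellation.* Fix indices $i,j,l,l'$ and put

$$Q=z_{ij}\Phi_{ll'}-z_{il}\Phi_{jl'} .$$

Let $Q_T$ be the same expression with $\Phi_T$ in place of $\Phi$. We claim that, for $\chi\in C_c^\infty(\mathcal A)$,

$$\|\chi Q_T\|_2=o(T^{(K-1)/2}).\tag{5.7}$$

Differentiating $\sigma=\Theta^{-1}$ shows that $z_{ij}U_{ll'}$ has Laplace transform $\frac12(\sigma_{il}\sigma_{jl'}+\sigma_{jl}\sigma_{il'})$. Thus $z_{ij}U_{ll'}-z_{il}U_{jl'}$ has transform $\frac12(\sigma_{il}\sigma_{jl'}-\sigma_{ij}\sigma_{ll'})$, which is half of a $2\times2$ minor of $\sigma$.

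After multiplication by $e^{-\operatorname{tr}z}$, its Euclidean Fourier transform at a symmetric matrix $\xi$ is obtained by setting $\Theta=I+\mathrm i\xi$. If $\xi$ has eigenvalues $\lambda$, the minor is at most $\max_{p\ne q}\langle\lambda_p\rangle^{-1}\langle\lambda_q\rangle^{-1}$ in modulus. Lebesgue measure $d\xi$ has eigenvalue density proportional to $\Pi$, and

$$\int\frac{\langle\lambda\rangle^{1-K}\,\Pi(\lambda)}{\langle\lambda_1\rangle^2\langle\lambda_2\rangle^2}\,d\lambda\le C\int\frac{\langle\lambda\rangle^{1-k}}{\langle\lambda_1\rangle^2\langle\lambda_2\rangle^2}\,d\lambda<\infty .$$

By (5.6) and (F4), $\chi Q\in H^{(1-K)/2}$. For a symmetric Schwartz function $m$, the function $T^{1-K}|m_T|^2$ is at most $C\langle\lambda\rangle^{1-K}$ and tends to zero pointwise. Hence

$$\|m_T(D)(\chi Q)\|_2=o(T^{(K-1)/2}).\tag{5.8}$$

Next, for every $\chi_1\in C_c^\infty(\mathcal A)$,

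$$\|\chi_1m_T(D)\Phi-m_T(D)(\chi_1\Phi)\|_2=o(T^{(K-1)/2}).\tag{5.9}$$

To see this, write $\Phi=\Phi_{RT}+(\Phi-\Phi_{RT})$ with $R\ge1$ fixed. The first part contributes $o(T^{(K-1)/2})$, by (5.5) and Lemma 2. The operator $m_T(D):H^{-2K}\to L^2$ has norm $O(T^{2K})$. By (5.3) and (F4), the second part therefore contributes at most $CR^{(K-1)/2-2K}T^{(K-1)/2}$. Now let $R\to\infty$.

Apply (5.9) with $\chi_1=\chi z_{ij}$ and $\chi_1=\chi z_{il}$, and combine it with (5.8) and (5.4). Letting $\operatorname{err}(m)\to0$ proves (5.7).

*Step 3: the distribution of the determinant.* Multiplication by $\det(x)^{\mathrm i\tau}$ shifts the transform by $\tau\mathbf 1=(\tau,\dots,\tau)$. By (F1),

$$\int\det(x)^{\mathrm i\tau}\|\Phi_T\|^2d_*x=\sum_j\int_{\Lambda_T\cap(\Lambda_T+\tau\mathbf 1)}M_j(\lambda-\tau\mathbf 1)\overline{M_j(\lambda)}\,d\mu .$$

In the $j$-th term, rescale all coordinates except $\lambda_j$ by $T$. The product over $l<j$ in (2.2) and the hyperbolic tangents tend to 1 almost everywhere. By dominated convergence, the sum divided by $T^{K-1}$ tends to

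$$\frac{\kappa_k'}{2\pi}\int_{\mathbb R}\frac{dw}{(\beta+\mathrm i(w-\tau))(\beta-\mathrm iw)}=\kappa_k'\int_0^\infty e^{\mathrm i\tau t}e^{-2\beta t}dt .$$

By Lévy's continuity theorem, the image of $T^{1-K}\|\Phi_T\|^2d_*x$ under $\log\det$ converges weakly to $\kappa_k'e^{-2\beta t}1\{t>0\}\,dt$.

*Step 4: identification of the limit.* Let $\nu_T$ be the image of $T^{1-K}\|\Phi_T\|^2d_*x$ under $x\mapsto(x,\omega)$, where $\omega=\Phi_T(x)/\|\Phi_T(x)\|$.

For local $m$, the function $m_T(D)\Phi$ is supported within distance $O(1/T)$ of $\{x\ge I\}$. By (5.4), the mass of $\nu_T$ at distance more than 1 from this set tends to zero. The remaining points with $\log\det x\le C$ form a compact set. Together with Step 3, this shows that $\nu_T$ is tight along any sequence $T\to\infty$.

Let $\nu$ be a limit point. By Step 3, $z\ne0$ holds $\nu$-almost everywhere. By (5.7), $z_{ij}\omega_{ll'}=z_{il}\omega_{jl'}$ for all indices, $\nu$-almost everywhere. So every row of $z$ is parallel to every column of $\omega$. Both matrices are symmetric and nonzero. Therefore, for some unit vector $v$,

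$$\omega=\pm vv^\top,\qquad x=\exp(tvv^\top),\qquad t=\log\det x .$$

By (4.1), $\nu$ is invariant under rotations, so the line spanned by $v$ is uniform given $t$. Step 3 gives the distribution of $t$. This determines $\int h(x)[\operatorname{tr}(B\omega)]^2d\nu$ as the stated limit. ∎

**Proof of Theorem 1.** By (2.1) and Lemma 1, both biases are $O(T^Ce^{-\pi T/2})=o(n^{-1/2})$. Also, $f(I)$ and $N(I)$ are uniformly bounded. Put

$$f^*(x)=\det(x)^{2s}f(x)=\int\det(x\sigma^{-1})^sW(x\sigma^{-1})\det(\sigma)^{2s}\,dG .\tag{5.10}$$

The function $\det(x)^sW(x)$ is continuous and vanishes as $d(x)\to\infty$, and $2s\le\theta$. Hence the functions $f^*$ are uniformly bounded and equicontinuous.

The second moments of the summands in $f_n$ and $\operatorname{tr}(BN_n)$ are

$$\int\varphi_T^2f^*d_*x\qquad\text{and}\qquad\frac14\int[\operatorname{tr}(B\Phi_T)]^2f^*d_*x,$$

and their means are $O(1)$. Apply Lemmas 2 and 3, noting that weak convergence is uniform over bounded equicontinuous families. The substitution $e^t=1+\tau$ gives the last formula, because $2s-2\beta-1=(k+1)/2-r$. ∎

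**Proof of Theorems 2 and 3.** First let $Y=I$. On $\mathcal G_L$ the matrix $S$ is bounded. The matrix Jensen inequality gives

$$S^{-1}\le f(I)^{-1}\int\Sigma^{-1}q(I\mid\Sigma)\,dG\le CI .$$

Thus $S$ stays in a compact subset of $\mathcal A$.

Put $\xi=(f_n-f,N_n-N)$. Let $\varrho=3$ if $s=0$ and $\varrho=\theta/s$ otherwise, so that $\varrho>2$. Since $\mathbf E\det(X_1)^\theta=C\int\det(\Sigma)^\theta dG$, Lemma 2 shows that the summands in (2.5) have $\varrho$-th moments $O(T^{K\varrho})$. The Marcinkiewicz–Zygmund inequality and the bias bound give $\mathbf E|\xi|^\varrho\le CT^{K\varrho}n^{-\varrho/2}$. Hence, for some $\varepsilon>0$,

$$\mathbf E\big[|\xi|^2\,1\{|\xi|>1/\log n\}\big]=O(n^{-1-\varepsilon}).\tag{5.11}$$

For large $n$ we always have $\|S_n-S\|\le C|\xi|\log n$. On the event $|\xi|\le1/\log n$ the truncation in (3.1) is inactive, and

$$S_n-S=\frac{N_n-N}{f}-S\,\frac{f_n-f}{f}+O\Big(\frac{|\xi|}{\log n}\Big).$$

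Theorem 1 and (5.11) now yield

$$\mathbf E\Big\|S_n-S+S\,\frac{f_n-f}{f}\Big\|^2=O\Big(\frac{(\log n)^{K-1}}n\Big).\tag{5.12}$$

For general $Y$, apply this to the $Z_i$ and multiply on both sides by $Y^{1/2}$. The right side of (5.12) gains a factor of at most $\|Y\|^2$. Since $S(Y)\ge cY$, this factor is at most $C\|S(Y)\|^2$. Then (3.2) follows from Theorem 1. Lyapunov's theorem for $f_n$, with exponent $\varrho$, gives the limit law.

For Theorem 3, reduce to $Y=I$ by replacing $\Psi$ with $S\mapsto\Psi(Y^{1/2}SY^{1/2})$. Since $\Psi$ is bounded, (5.11) shows that the event $|\xi|>1/\log n$ contributes $o(1/n)$. On its complement, for large $n$, scale invariance gives $\Psi_n=\Psi(N_n/f)$. Therefore

$$\Psi_n-\Psi(S)=f^{-1}\Psi'(S)[N_n-N]+o(\|N_n-N\|)$$

uniformly. The last assertion of Theorem 1, applied to each coordinate, gives (3.3). That assertion is uniform over bounded $B$, since both sides are quadratic forms in $B$. ∎

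For the lower bounds, perturbations of the marginal density must be realized by perturbations of the prior. The next lemma does this. Its proof uses the Paley–Wiener splitting of Anker (1991).

**Lemma 4.** *Let $m$ be smooth, symmetric, even and supported in $\Lambda_1$, with $0\le m\le1$. Let $\widetilde m_T$ be the convolution of $m_T$ with the standard normal density on $\mathbb R^k$. Then (5.4) and (5.5) hold with $\widetilde m_T$ in place of $m_T$.*

*Moreover, fix $a,R>0$. Let $h^0$ be real and supported in $\{d\le R\}$, with $\|h^0\|_2\le1$, and put $h=\widetilde m_T(D)h^0$. With $C$ independent of $T$ and $h^0$:*

*(i) $|h(x)|\le CT^{-1}e^{-ad(x)}$ for $d(x)>R+2$;*

*(ii) $h(x)=\int W(x\sigma^{-1})\psi(\sigma)\,d_*\sigma$ for a real $\psi$ with $|\psi(\sigma)|\le CT^Ce^{\pi T/2}e^{-ad(\sigma)}$;*

*(iii) $\int W(\sigma^{-1})\psi\,d_*\sigma=\langle\widetilde m_T^\vee,h^0\rangle$ and $\int\sigma W(\sigma^{-1})\psi\,d_*\sigma=\langle\widetilde m_T(D)\Phi,h^0\rangle$.*

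**Proof.** The mean value theorem gives $|\widetilde m_T-m_T|\le CT^{-1}\langle\lambda/T\rangle^{-K}$. This difference is $O(T^{-1})$ uniformly and $O(T^{K/2-1})$ in $L^2(\mu)$. Since $M$ is bounded, the first assertion follows.

Let $w$ be the Euclidean Fourier transform of a symmetric Schwartz function $\phi$. For each integer $j\ge2$, split $\phi$ by a radial cutoff that equals 1 on $\{|t|\le j-1\}$ and 0 on $\{|t|\ge j\}$, with derivatives bounded uniformly in $j$. By (F3), the inner part contributes nothing to $w^\vee$ on $\{d>j\}$. Apply (F1) and the Euclidean Plancherel formula to the outer part:

$$\int_{d>j}|w^\vee|^2d_*x\le C\sum_{|\alpha|\le K}\int_{|t|>j-1}|\partial^\alpha\phi|^2dt .$$

Multiplying by $e^{2a(j+1)}$ and summing over $j$ gives

$$\int_{d>2}e^{2ad}|w^\vee|^2d_*x\le C\sum_{|\alpha|\le K}\int_{|t|>1}e^{2a|t|}|\partial^\alpha\phi|^2dt .\tag{5.13}$$

In addition, (F2) and the Cauchy–Schwarz inequality give

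$$|w(D)h^0(x)|^2\le\int_{d(y)\ge d(x)-R}|w^\vee(y)|^2d_*y .\tag{5.14}$$

For $w=\widetilde m_T$ we have $\phi(t)=T^k\phi_0(Tt)e^{-|t|^2/2}$, with $\phi_0$ a fixed Schwartz function. The right side of (5.13) is then $O(T^{-2})$, and (5.14) proves (i).

Next take $w(\lambda)=\widetilde m_T(\lambda)/\gamma(-\lambda)$ and $\psi=w(D)h^0$. The function $w$ is entire. For bounded $\eta\in\mathbb R^k$,

$$|\widetilde m_T(\lambda+\mathrm i\eta)|\le C\int_{\Lambda_T}e^{-|\lambda-\lambda'|^2/2}d\lambda',\qquad|1/\gamma(-\lambda-\mathrm i\eta)|\le C\langle\lambda\rangle^Ce^{\pi|\lambda|_1/2}.$$

So $w$ decreases rapidly in every tube of bounded width, and

$$\int\langle\lambda\rangle^{2K}|w(\lambda+\mathrm i\eta)|^2d\lambda\le CT^Ce^{\pi T}.$$

Use $e^{2a|t|}\le\sum_{\eta\in\{\pm a\}^k}e^{2\eta\cdot t}$, shift the contours, and apply the Euclidean Plancherel formula. This bounds the right side of (5.13) by $CT^Ce^{\pi T}$. By (F1), the same bound holds for $\|w^\vee\|_2^2$. Now (5.14) gives the bound on $\psi$.

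The function $\psi$ is real because $\overline{w(\lambda)}=w(-\lambda)$. By (5.1), integration against $W(x\sigma^{-1})$ is the operator $\gamma(-D)$, which completes (ii). Finally, (iii) follows from (5.2), (F1) and $\gamma\overline w=\widetilde m_T$. ∎

**Proof of Theorem 4.** Reduce to $Y=I$ as before; condition (3.4) is preserved. We treat both bounds together. For the first, let $J=K$ and let $\Psi(S)$ list the entries of $Y^{1/2}SY^{1/2}$, with $Y$ the original point. For the second, let $J=K-1$ and let $\Psi$ be the transformed shape function. Write $V_0$ for the claimed constant, and $f_0,f_0^*,S_0$ for the quantities associated with $G_0$.

By (3.4), the law of $\sigma$ dominates $ce^{-a_0d(\sigma)}d_*\sigma$ for some $c,a_0>0$. Restricting the mixture to the unit ball around $x$ gives

$$f_0(x)\ge c'e^{-a_0d(x)}.\tag{5.15}$$

*The family of priors.* Fix $\varepsilon\in(0,1)$ and now put $T=(1-\varepsilon)\pi^{-1}\log n$. For each coordinate $\Psi_j$ define

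$$g_j=T^{-J/2}f_0(I)^{-1}\,\Psi_j'(S_0)\big[\tfrac12\Phi_T-S_0\varphi_T\big].$$

When $J=K-1$ the term with $\varphi_T$ vanishes, since $\Psi_j'(S)[S]=0$ for every $S$. By Lemmas 2 and 3, $\|g_j\|_2=O(1)$, and the measures $g_j^2f_0^*\,d_*x$ converge weakly. The masses of their limits add up to $\pi^JV_0$.

Fix $\chi\in C_c(\mathcal A)$ with $0\le\chi\le1$, supported in $\{d\le R\}$. Put

$$h_j^0=\chi f_0^*g_j,\qquad v_j=\lim_{n\to\infty}\int\chi f_0^*g_j^2\,d_*x .$$

Then $\|h_j^0\|_2=O(1)$. Fix $m$ as in Lemma 4, and let $h_j,\psi_j$ be the resulting functions, with $a>a_0+s\sqrt k$. Fix $A>0$. For $|t_j|\le An^{-1/2}$, let $G_t$ be the normalization of the measure

$$G_0+\sum_jt_j\det(\sigma)^{-s}\psi_j(\sigma)\,d_*\sigma .\tag{5.16}$$

We have $n^{-1/2}T^Ce^{\pi T/2}\to0$ and $|\log\det\sigma|\le\sqrt k\,d(\sigma)$. By Lemma 4(ii), the density of (5.16) with respect to $G_0$ tends to 1 uniformly in $\sigma$ and $t$. So for large $n$, $G_t$ is a probability measure in $\mathcal U$. Its marginal density $f_t$ and Bayes estimator $S_t$ satisfy $f_t/f_0\to1$ and $S_t\to S_0$ uniformly.

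*The Fisher information.* By (2.1), $f_t$ is proportional to $f_0+\det(x)^{-s}\sum_jt_jh_j$. Normalization only centres the score. The information for $t_j$ in one observation is therefore at most

$$(1+o(1))\int h_j^2/f_0^*\,d_*x .$$

By Lemma 4(i) and (5.15), the region $d>R+2$ contributes $o(1)$. Choose $\chi_1\in C_c(\mathcal A)$ equal to $(f_0^*)^{-1/2}$ on $\{d\le R+2\}$. By (5.5) and $0\le\widetilde m_T\le1$,

$$\|\chi_1h_j\|_2\le\|\chi_1h_j^0\|_2+o(1)\le\sqrt{v_j}+o(1).$$

Thus the information is at most $v_j+o(1)$, uniformly in $t$.

*The derivative of the target.* Normalization does not affect $S_t$. By (2.1) and Lemma 4(iii),

$$\frac{\partial\Psi_j(S_t)}{\partial t_j}=\frac{1+o(1)}{f_0(I)}\,\Psi_j'(S_t)\Big[\tfrac12\langle\widetilde m_T(D)\Phi,h_j^0\rangle-S_t\langle\widetilde m_T^\vee,h_j^0\rangle\Big].$$

When $J=K-1$ the second term again vanishes exactly. In both cases, (5.4) and $\langle g_j,h_j^0\rangle\to v_j$ give, uniformly in $t$,

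$$T^{-J/2}\,\frac{\partial\Psi_j(S_t)}{\partial t_j}\ge v_j-C\operatorname{err}(m)-o(1),$$

where $C$ does not depend on $m$.

*The van Trees inequality.* Give the $t_j$ independent priors on $[-An^{-1/2},An^{-1/2}]$, with densities proportional to $\cos^2(\pi\sqrt n\,t_j/(2A))$. Each has Fisher information $\pi^2n/A^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean square error below by the squared mean derivative of the target, divided by the sum of the mean sample information and the prior information. It applies here because $f_t$ is smooth in $t$, with bounded scores for each $n$. Apply it to $t_j$ with the other coordinates fixed, and sum over $j$. The lower limit of the normalized minimax risk is at least

$$\Big(\frac{1-\varepsilon}\pi\Big)^J\sum_j\frac{(v_j-C\operatorname{err}(m))_+^2}{v_j+\pi^2/A^2}.$$

Let $\operatorname{err}(m)\to0$, then $A\to\infty$, then $\chi\uparrow1$, and finally $\varepsilon\to0$. The bound tends to $V_0$. ∎

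**Proof of the Corollary.** By (2.1) and (5.10), $V$ and $V_\Psi$ are continuous in $G$ for the distance that defines $\mathcal U_\delta$. For small $\delta$, the set $\mathcal U_\delta\times\{Y\}$ lies in some $\mathcal G_L$. Theorems 2 and 3 therefore give the upper bounds.

Let $G_1$ have density proportional to $(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1})^{-a}$, with $a>K+k\theta$. The prior $(1-\varepsilon)G_0+\varepsilon G_1$ satisfies (1.3) and (3.4). For small $\varepsilon$, it has a neighbourhood of the kind used in Theorem 4 that is contained in $\mathcal U_\delta$. Apply that theorem and let $\varepsilon\to0$. ∎

## References

[1] ANKER, J.-PH. (1991). The spherical Fourier transform of rapidly decreasing functions. *J. Funct. Anal.* **96** 331–349.

[2] ASTA, D.M. (2021). Kernel density estimation on symmetric spaces of non-compact type. *J. Multivariate Anal.* **181** 104676.

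[3] BELITSER, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli* **4** 519–543.

[4] BENHADDOU, R., AND PENSKY, M. (2013). Adaptive nonparametric empirical Bayes estimation via wavelet series: the minimax study. *J. Statist. Plann. Inference* **143** 1672–1688.

[5] CHEN, J., AND WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[6] FARAUT, J., AND KORÁNYI, A. (1994). *Analysis on Symmetric Cones.* Oxford University Press.

[7] GANGOLLI, R., AND VARADARAJAN, V.S. (1988). *Harmonic Analysis of Spherical Functions on Real Reductive Groups.* Springer, Berlin.

[8] GILL, R.D., AND LEVIT, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[9] GOLUBEV, G.K., AND LEVIT, B.Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

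[10] HAFF, L.R., KIM, P.T., KOO, J.-Y., AND RICHARDS, D.ST.P. (2011). Minimax estimation for mixtures of Wishart distributions. *Ann. Statist.* **39** 3417–3440.

[11] HELGASON, S. (2008). *Geometric Analysis on Symmetric Spaces*, 2nd ed. American Mathematical Society, Providence.

[12] JAFFE, A.Q., SANTORO, L.V., AND SEN, B. (2026). Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183.

[13] KWON, Y., AND ZHAO, Z. (2023). On F-modelling-based empirical Bayes estimation of variances. *Biometrika* **110** 69–81.

[14] PENSKY, M. (1995). *Nonparametric empirical Bayes estimation of the matrix parameter of Wishart distribution.* Technical Report 95-37, Purdue University. Journal version: *J. Multivariate Anal.* **69** (1999) 242–260.

[15] POLYANSKIY, Y., AND WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

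[16] TERRAS, A. (1988). *Harmonic Analysis on Symmetric Spaces and Applications II.* Springer, New York.

[17] ZHANG, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7** 181–193.
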